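# Non-stationary phase of an annealed Langevin algorithm on a singular target: sampling $\Phi^4_3$ in quasi-linear time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The transient-phase analysis of MALA with annealed proposals (aMALA) assumes that the target keeps a density with respect to a Gaussian reference measure as the dimension grows. We treat a target for which this fails: the renormalized $\Phi^4_3$ measure on the unit torus, discretized on $N$ sites, with arbitrary fixed coupling $\lambda>0$ and mass parameter.

We follow an annealed Langevin proposal by a reflection, and choose the two gradient weights so that the power divergence in the acceptance ratio cancels. From all starting points outside a set of reference probability $\varepsilon$, the resulting Metropolis-Hastings chain is within $\varepsilon$ of the target in total variation after $\mathrm{polylog}(N/\varepsilon)$ iterations. Each iteration uses two gradients, so a sample costs $N\,\mathrm{polylog}(N/\varepsilon)$ arithmetic operations. No warm start is needed, although the reference measure concentrates on a set of target probability $\exp(-cN^{1/3})$.

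By contrast, preconditioned random walk Metropolis, pCN, MALA and aMALA with step size at most one cost at least $N^{1/36}/\mathrm{polylog}(N)$ on this target, in terms of expected square jumping distance.

**MSC2020 subject classifications:** Primary 60J22; secondary 65C05, 81T08.

**Keywords:** Markov chain Monte Carlo, annealed proposals, singular measures, mixing time, transience

## 1 Introduction

A Metropolis-Hastings sampler draws a candidate from a proposal distribution and accepts it with a probability that preserves the target $\pi$. In dimension $N$, the log-acceptance ratio accumulates errors from every coordinate, and the step size must shrink to compensate. For the Metropolis-adjusted Langevin algorithm (MALA) on smooth product targets, this gives a cost of order $N^{1/3}$ in stationarity (Roberts and Rosenthal, 1998). Out of stationarity the cost can rise to $N^{1/2}$ (Christensen et al., 2005).

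The aMALA of Boisvert-Beaudry and Bédard (2022) multiplies the gradient by a weight $\gamma$ that is tuned along with the step size $\delta$. Bédard (2024) showed that $\gamma=1+\delta/2$ removes the leading divergent term of the acceptance ratio and lowers the transient cost to $N^{1/3}$. The targets there have the form
$$\frac{d\pi}{d\pi_0}\propto e^{-\Psi},\qquad \pi_0=\mathcal N(0,\mathcal C),\tag{1}$$
where $\Psi$ remains a well-behaved function as $N\to\infty$.

Under such an assumption, the divergence being cancelled comes entirely from $\pi_0$. The preconditioned Crank-Nicolson (pCN) sampler avoids it altogether and has a dimension-free spectral gap (Cotter et al., 2013; Hairer et al., 2014). Versions for non-Gaussian priors also assume a density with respect to a tractable reference (Vollmer, 2015). We ask whether gradient weights can cancel a divergence that comes from $\Psi$ itself, so that fast convergence survives the loss of absolute continuity.

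The standard example is the $\Phi^4_3$ measure of Euclidean field theory, whose continuum limit is singular with respect to its Gaussian reference (Barashkov and Gubinelli, 2021). Preconditioning by $\mathcal C$ has long been used for lattice fields under the name of Fourier acceleration (Batrouni et al., 1985; Ostmeyer and Buividovich, 2024). Bauerschmidt and Dagallier (2024) proved a log-Sobolev inequality that is uniform in $N$. It concerns the unpreconditioned diffusion, whose fastest modes limit an Euler scheme to steps of order $N^{-2/3}$. The general high-accuracy results of Zhang et al. (2026) and Chen et al. (2026) have costs that are powers of $N$, and they require global smoothness bounds that this target lacks.

Our main result is that a two-stage annealed sampler, started from a draw of $\pi_0$, mixes on $\Phi^4_3$ in polylogarithmically many iterations. It holds on the unit torus at every fixed coupling and mass. We know of no published total variation guarantee with quasi-linear cost for this measure. We also prove that the one-stage samplers above have polynomial cost on the same target.

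Several ingredients are borrowed.

- The proposal is a splitting step of the kind used in Hilbert-space Hybrid Monte Carlo (Beskos et al., 2011). McLachlan (1995) related the first-order error of such splittings to quadrature, and fitting coefficients to trigonometric polynomials goes back to Gautschi (1961).
- Appendix B is a coarse version of the variational method of Barashkov and Gubinelli (2020).
- Appendix C uses the duality of Helffer and Sjöstrand (1994), and weak Poincaré inequalities as in Andrieu et al. (2022).
- Appendix D combines an expansion and energy estimate in the style of Da Prato and Debussche (2003) and Mourrat and Weber (2017) with asymptotic coupling (Hairer, 2002).

The framework is set out in §2 and the results in §3, followed by a discussion in §4. Proofs are in Appendices A to E.

## 2 Framework

### 2.1 Lattice and target measure

Let $n\ge3$, $N=n^3$ and $\mathbb T=(n^{-1}\mathbb Z/\mathbb Z)^3$. We write $\int f=N^{-1}\sum_{z\in\mathbb T}f(z)$, and $\|f\|_s$ for the associated $L^s$ norms. Let $\nabla_if(z)=n\{f(z+e_i/n)-f(z)\}$ and $-\Delta=\sum_i\nabla_i^*\nabla_i$. The eigenvalues of $-\Delta$ satisfy $\omega_j\asymp|j|^2$ and $\omega_j\le12n^2$, for $j\in\mathbb Z^3\cap(-n/2,n/2]^3$.

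The covariance is $\mathcal C=(1-\Delta)^{-1}$. Its kernel $G$ has Fourier coefficients $\hat G_j=(1+\omega_j)^{-1}$, and $c_n:=G(0)\asymp n$. We equip $\mathcal X=\mathbb R^{\mathbb T}$ with
$$\langle f,h\rangle=\int f(1-\Delta)h,\qquad |f|^2=\langle f,f\rangle .$$
Then $\pi_0$ is the standard Gaussian measure on $\mathcal X$. Derivatives $D$, traces, operator norms and Hilbert-Schmidt norms all refer to this inner product.

Fix $\lambda>0$ and $\mu\in\mathbb R$. The target is (1) with $\Psi(x)=\int\psi(x)$, where
$$\psi(t)=\frac\lambda4(t^4-6c_nt^2+3c_n^2)+\frac r2(t^2-c_n),\qquad r=\mu-1+6\lambda^2\int G^3 .$$
This is the measure (1.1)–(1.3) of Bauerschmidt and Dagallier (2024) on the unit torus. The preconditioned gradient is $g(x)=D\Psi(x)=\mathcal C\psi'(x)$.

Throughout, $C$ denotes positive constants that depend only on $(\lambda,\mu)$. The symbol $\mathrm{poly}(L)$ stands for $CL^q$ with an absolute exponent $q$, and $\mathrm{polylog}$ for $\mathrm{poly}(\log N)$.

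### 2.2 Algorithm

For $0<\theta\le1/4$, define the weights
$$a=\frac{\sin2\theta}{2(1+2\cos2\theta)},\qquad b=2a(1+\cos2\theta).$$
They solve
$$2a\cos k\theta+b=\frac{2\sin k\theta}{k},\qquad k=2,4.\tag{2}$$
From a state $x$, the chain stays put with probability $1/2$. Otherwise it draws $\xi\sim\pi_0$ and computes
$$m=x\cos\theta+\{\xi-a\,g(x)\}\sin\theta,\qquad y=2m\cos\theta-b\,g(m)\sin\theta-x .\tag{3}$$
The point $m$ is a preconditioned annealed proposal with $2\delta=\sin^2\theta$. The Gaussian part of the gradient has weight $(1-\cos\theta)/\delta=1+\delta/2+O(\delta^2)$, which is Bédard's relation, while $g$ has its own weight. The candidate $y$ is the reflection of $x$ about a centre determined by $m$.

Let $\xi^*=(m-y\cos\theta)/\sin\theta+a\,g(y)$ be the noise that leads from $y$ to $m$. The candidate is accepted with probability $\alpha=1\wedge e^R$, where
$$R(x,\xi)=H(x,\xi)-H(y,\xi^*),\qquad H(x,\xi)=\tfrac12|x|^2+\tfrac12|\xi|^2+\Psi(x).$$
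The map $(x,m)\mapsto(y,m)$ is a volume-preserving involution. So is $\mathcal I:(x,\xi)\mapsto(y,\xi^*)$, because $(x,\xi)\mapsto(x,m)$ is a bijection with constant Jacobian. The transition kernel $P$ is therefore $\pi$-reversible, and laziness makes it a positive operator. An iteration needs one Gaussian draw and two new values of $g$, which takes $O(N\log N)$ operations by fast Fourier transform.

For later use, we note that
$$y=x\cos2\theta+\xi\sin2\theta-\beta_1g(x)-\beta_2g(m),\tag{4}$$
where $\beta_1=a\sin2\theta$ and $\beta_2=b\sin\theta$ are positive. Moreover $\beta_1+\beta_2\le3\theta^2$ and $\cos^22\theta\le1-3\theta^2$.

### 2.3 Two known results

Let $\partial=\mathcal C^{-1}D$ be the gradient for the $L^2$ inner product. The next lemma follows from the finite-volume log-Sobolev inequality. It is the only result on $\Phi^4_3$ that our proofs quote.

**Lemma 1** (Bauerschmidt and Dagallier, 2024, Theorem 1.1(i) and the finite-volume susceptibility bound stated after it)**.** *For all $n$ and all smooth $f$, $\mathrm{Var}_\pi f\le C\,\mathbb E_\pi\|\partial f\|_2^2$.*

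**Lemma 2** (Föllmer; see Lehec, 2013, Proposition 1, Theorem 2 and Lemma 10)**.** *Let $\nu_0$ be the standard Gaussian measure on a Euclidean space. If $W$ is a Brownian motion and $u$ is adapted, the law $\nu$ of $W_1+\int_0^1u_t\,dt$ satisfies $\mathrm{KL}(\nu|\nu_0)\le\frac12\mathbb E\int_0^1|u_t|^2dt$. Every $\nu$ of finite entropy has such a representation with equality, on some filtered space.*

## 3 Convergence results

### 3.1 Out of stationarity

**Theorem 1.** *There is an absolute constant $p_0$ with the following property. For every $p\ge p_0$, $\lambda>0$ and $\mu\in\mathbb R$, there is a constant $C_0$ such that the following holds for all $n\ge3$ and $\varepsilon\in(0,1)$. Put*
$$\ell=C_0+\log(N/\varepsilon),\qquad\theta=\ell^{-p}.$$
*Then there is a set $\mathcal X_0$ with $\pi_0(\mathcal X_0)\ge1-\varepsilon$ such that*
$$\|P^k(x_0,\cdot)-\pi\|_{\rm TV}\le\varepsilon\qquad\text{for all }x_0\in\mathcal X_0\text{ and }k\ge\ell^{3p}.$$

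*Proof.* See Appendices A to D. □

Drawing $x_0$ from $\pi_0$ thus gives a sample with error $2\varepsilon$ in $N\,\mathrm{poly}(\log(N/\varepsilon))$ real arithmetic operations. These starting points are very far from equilibrium.

**Proposition 1.** *There are sets $A_N$ with $\pi_0(A_N)\ge1-CN^{-1/3}$ and $\pi(A_N)\le C\exp(-N^{1/3}/C)$.*

The usual bound in terms of a spectral gap and an initial density ratio would therefore need at least of order $N^{1/3}$ relaxation times. Even a dimension-free gap would not give Theorem 1, and the transient phase needs its own analysis.

### 3.2 Under stationarity

Following Bédard (2024), we measure stationary cost by the reciprocal of $\mathrm{ESJD}=N^{-1}\mathbb E|x_1-x_0|^2$, where $x_0\sim\pi$. Consider the one-stage proposals
$$y=x-\delta\{\gamma_0x+\gamma g(x)\}+\sqrt{2\delta}\,\xi,\qquad0<\delta\le1,\quad\gamma_0,\gamma\in[0,2].\tag{5}$$
They include preconditioned random walk Metropolis, pCN and its Langevin version, MALA, and aMALA.

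**Proposition 2.** *Every Metropolis-Hastings sampler with a proposal (5) has $\mathrm{ESJD}\le N^{-1/36}\,\mathrm{polylog}$, uniformly in its parameters. The sampler of Theorem 1 has $\mathrm{ESJD}\ge\theta^2/C$.*

Both propositions are proved in Appendix E.

The source of the difference is (2). Along the free motion $x\cos s+\xi\sin s$, the potential $\Psi$ is a trigonometric polynomial in $s$ with frequencies $0$, $2$ and $4$. The weights integrate its derivative exactly, so the part of $R$ that is linear in $\Psi$ vanishes. The quadratic part has mean zero by reversibility. Everything that remains diverges at most like a power of $\log N$.

## 4 Discussion

Tuned gradient weights can remove a divergence caused by the non-Gaussian part of a target. On $\Phi^4_3$, one extra gradient per iteration turns a polynomial cost into a polylogarithmic one, both in stationarity and from a draw of the reference measure.

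The result has limits. The exponent $p_0$ produced by the proof is large, so the theorem does not give a practical tuning rule. The volume is fixed, and we do not track the dependence on $\lambda$ and $\mu$. We make no claim about starting points outside $\mathcal X_0$, or about the sharpness of the exponent $1/36$. Finally, the exact cancellation uses the fact that $\psi$ is a polynomial.

## Appendix A: Gaussian estimates

All bounds are uniform in $n$ and $\theta$. The Hausdorff-Young and Hölder inequalities give
$$\|G\|_3+|r|\le\mathrm{polylog},\qquad\|f\|_4\le C\|f\|_2^{1/5}|f|^{4/5},\qquad\|f\|_6\le\mathrm{polylog}\cdot|f|,\tag{6}$$
since $\sum\hat G_j^{3/2}\le C\log N$ and $\sum\hat G_j^{8/5}\le C$.

Call a random variable $U$ *moderate* if $\mathbb P(|U|>\mathrm{poly}(L))\le e^{-L}$ for all $L\ge\log N$. Equivalently, $(\mathbb E|U|^L)^{1/L}\le\mathrm{poly}(L)$ for these $L$. This property is preserved by sums, products, conditional expectations, mixtures of polylogarithmic total mass, and maxima of polynomially many variables. By hypercontractivity, a Gaussian polynomial of bounded degree with polylogarithmic second moment is moderate. See Janson (1997) for this and for the Wick calculus used below.

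### A.1 Diagrams

A *Gaussian family* is a collection of jointly Gaussian centred fields with $\mathbb EX_s(z)X_t(z')=\rho_{st}G(z-z')$ and $\rho_{ss}\le1$. A *diagram of order $k$* is a variable
$$F=\int\!\cdots\!\int\prod_{\{i,j\}\in E}G(z_i-z_j)\prod_{i=1}^kV_i(z_i).$$
Here $(\{1,\dots,k\},E)$ is a connected multigraph without self-loops, and $V_i$ is a Wick product of at most $4-\deg(i)$ fields of the family. All orders below are bounded by an absolute constant.

**Lemma 3.** *A diagram $F$ of order at least $3$ is moderate. If $F$ has order $2$, then $F-\mathbb EF$ is moderate.*

*Proof.* Apply Wick's theorem to $\mathbb EF^2$ in the first case and to $\mathrm{Var}\,F$ in the second. Each of the boundedly many terms is at most $\int\prod_e|G(z_e-z_e')|$, for a multigraph without self-loops whose degrees are at most $4$ and whose components have at least three vertices.

In such a graph, $s\ge3$ vertices span at most $2s\le3(s-1)$ edges. Two vertices span at most three edges, since four would make them a component. By Nash-Williams (1964), a multigraph in which every $s$ vertices span at most $3(s-1)$ edges is a union of three edge-disjoint forests.

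Apply Hölder's inequality to the three forests and integrate each from its leaves. The term is then at most $\|G\|_3^{\#\text{edges}}$. Conclude by (6) and hypercontractivity. □

### A.2 Tame functions

A pair $(Z,\xi)$ is *admissible* if
$$Z=X+Y,\qquad Y=\int\mathcal C\big(\lambda:\!X_s^3\!:+\,rX_s\big)\,\varrho(ds).$$
Here $X$, $\xi$ and the $X_s$ form a Gaussian family, $(X,\xi)\sim\pi_0\otimes\pi_0$, and $\varrho$ is a deterministic signed measure whose total variation is bounded by an absolute constant. A function $\Phi(x,\xi)$ is *tame* if, for some absolute $q$,
$$\sup_{h,h'\in\mathcal X}\frac{|\Phi(Z+h,\xi+h')|}{(1+|h|+|h'|)^q}$$
is moderate, uniformly over admissible pairs.

A diagram in two independent fields of law $\pi_0$ is a polynomial on $\mathcal X^2$. Let $\mathcal D_k$ denote the sums of boundedly many such polynomials of order at least $k$, with polylogarithmic coefficients. With $\mathcal R_M=(M^2-\Delta)^{-1}$, define
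$$S(x)=\max_{M=1,\dots,7n}\Big(M^{3/2}\|\mathcal R_Mx\|_\infty+M^{1/2}\max_i\|\nabla_i\mathcal R_Mx\|_\infty\Big),\qquad B(x)=\sup_{f\ne0}\frac{|\int\psi''(x)f^2|}{|f|\,\|f\|_4}.$$
By (6), $\|D^2\Psi(x)\|\le CB(x)$.

Let $\|f\|_{1,1}=\|f\|_1+\sum_i\|\nabla_if\|_1$, which is at most $7n\|f\|_1$. Write $x=(M^2-\Delta)\mathcal R_Mx$, sum by parts, and take $M=\lceil\|f\|_{1,1}/\|f\|_1\rceil$. This gives
$$\Big|\int xf\Big|\le3S(x)\|f\|_1^{1/2}\|f\|_{1,1}^{1/2}.\tag{7}$$
Taking $f=h^3$, and then the indicator of a site, we obtain
$$\Big|\int xh^3\Big|\le CS(x)|h|^{1/2}\|h\|_4^{5/2},\qquad\|x\|_\infty\le C\sqrt n\,S(x),\qquad|x|\le C\sqrt N\,S(x).\tag{8}$$

**Lemma 4.**

1. *Every $F\in\mathcal D_3$ is tame. For $F\in\mathcal D_2$, both $F-(\pi_0\otimes\pi_0)(F)$ and $|DF|$ are tame.*
2. *$S$ and $B$ are tame.*
3. *If $\Phi(x)$ is tame, so is $\Phi(m(x,\xi))$. If $\Phi(x,\xi)$ is tame, so is $\mathbb E_{\zeta\sim\pi_0}\Phi(x,\zeta)$.*
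4. *Let $(Z,\xi)$ be admissible and $X^\circ=X\cos\theta+\xi\sin\theta$. For a moderate $U$, an absolute $q$ and all $h,h'$,*
$$|g(Z+h)-g(X)|+|g(m(Z+h,\xi+h'))-g(X^\circ)|\le U(1+|h|+|h'|)^q.$$

*Proof.* *Part 1.* Expand the Wick powers of $X+Y$ binomially. Each factor $Y$ replaces a field by an edge to a new vertex. Thus, for $F\in\mathcal D_2$, the difference $F(Z,\xi)-F(X,\xi)$ is a mixture of diagrams of order at least $3$. Lemma 3 then gives the claim at $h=h'=0$.

For $j\ge1$, $\|D^jF\|_{\rm HS}^2$ is obtained by removing $j$ fields from each of two copies of $F$ and joining their positions by edges. It lies in $\mathcal D_4$, so it is moderate at $(Z,\xi)$. Taylor's formula for the polynomial $F$ handles the shifts.

*Part 2.* Up to a factor of two, $S(x)$ is a maximum of polynomially many terms $|\langle x,v\rangle|$. These have $|v|\le C$, because
$$M^3\sum_j\hat G_j(M^2+\omega_j)^{-2}+M\sum_j(M^2+\omega_j)^{-2}\le C.$$
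Young's convolution inequality gives $\mathbb E\langle Y,v\rangle^2\le C(\|G\|_3^3+r^2\|G\|_1)\|v\|_2^2$. So $S(Z)$ is moderate, and $S(Z+h)\le S(Z)+C|h|$.

Next let $Q=\mathcal C\psi''(Z)$. By translation invariance, at each site $z$,
$$\mathbb E\Big[Q(z)^2+\sum_i\nabla_iQ(z)^2\Big]=\mathbb E|Q|^2.$$
This equals $18\lambda^2\int G^3+r^2$ plus the mean of a mixture of diagrams of order at least $3$. Hence $\|Q\|_\infty$ and $\|\nabla_iQ\|_\infty$ are moderate. Since $\int\psi''(Z)f^2=\langle Q,f^2\rangle$ and $\|f^2\|_{1,1}\le C|f|\|f\|_4$, $B(Z)$ is moderate.

Finally, $\psi''(Z+h)=\psi''(Z)+6\lambda Zh+3\lambda h^2$ and $\|hf^2\|_{1,1}\le C|h||f|\|f\|_4$. By (7),
$$B(Z+h)\le B(Z)+CS(Z)|h|+C|h|^2.$$

*Parts 3 and 4.* The variable $|g(Z)-g(X)|^2$ is a mixture of diagrams of order at least $4$. Also $|g(Z+h)-g(Z)|\le C|h|\max_{0\le t\le1}B(Z+th)$. This bounds the first term in part 4.

Now $m(Z+h,\xi+h')=Z^\circ+h^\circ$, where
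$$Z^\circ=X^\circ+Y\cos\theta-a\,g(X)\sin\theta,\qquad h^\circ=h\cos\theta+h'\sin\theta-a\{g(Z+h)-g(X)\}\sin\theta .$$
The field $Z^\circ$ is admissible when paired with a fresh noise, and $h^\circ$ has just been bounded. This proves the rest of part 4 and the first claim of part 3. For the second claim, take $\zeta$ independent of $Z$ and condition on $Z$. □

The next lemma is deterministic.

**Lemma 5.** *Let $K\ge1$ and $B(x),S(x)\le K$.*

1. *For every $h$, both $\Psi(x+h)-\Psi(x)-\langle g(x),h\rangle$ and $\langle g(x+h)-g(x),h\rangle$ are at least $-\frac18|h|^2-CK^8$.*
2. *If also $B(x+h),S(x+h)\le K$, then $|g(x+h)-g(x)|\le CK^2|h|$.*

*Proof.* The two quantities in part 1 equal
$$\int\Big(\tfrac12\psi''(x)h^2+\lambda xh^3+\tfrac\lambda4h^4\Big)\quad\text{and}\quad\int\big(\psi''(x)h^2+3\lambda xh^3+\lambda h^4\big).$$
By (8), each is at least $\frac\lambda4\|h\|_4^4-K|h|\|h\|_4-CK|h|^{1/2}\|h\|_4^{5/2}$. Apply Young's inequality.

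For part 2, use the identity
$$\psi'(x+h)-\psi'(x)=\tfrac12\{\psi''(x)+\psi''(x+h)\}h-\tfrac\lambda2h^3.$$
The first term contributes at most $CK|h|$. Since $S(h)\le2K$, (8) with $h$ in place of $x$ gives $\|h\|_4^3\le CK^2|h|$. By duality and (6), $|\mathcal Ch^3|\le C\|h\|_4^3$. □

### A.3 The acceptance ratio

**Lemma 6.** *The functions $\theta^{-3}R$ and $\theta^{-3}|DR|$ are tame.*

*Proof.* A kick of weight $w$ is the map $(x,v)\mapsto(x,v-wg(x))$. A rotation is the map $(x,v)\mapsto(x\cos\theta+v\sin\theta,\,v\cos\theta-x\sin\theta)$. The pair $(y,-\xi^*)$ is obtained from $(x,\xi)$ by three kicks, of weights $(w_1,w_2,w_3)=(a,b,a)$, separated by two rotations. The kicks occur at $(x^{(1)},x^{(2)},x^{(3)})=(x,m,y)$. If $v^{(i)}$ is the velocity before kick $i$, then
$$R=\Psi(x)-\Psi(y)+\sum_{i=1}^3\Big(w_i\langle v^{(i)},g(x^{(i)})\rangle-\frac{w_i^2}2|g(x^{(i)})|^2\Big).$$

Replace $\Psi$ by $t\Psi$ throughout and expand in $t$, so that $R=\sum_{k\ge1}t^kR_k$. The sum is finite. Put $x_s=x\cos s+\xi\sin s$. Each $x^{(i)}$ or $v^{(i)}$ equals $x_s$ or $\dot x_s$ at $s=(i-1)\theta$, plus a combination of earlier gradients.

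Repeated Taylor expansion therefore expresses $R_k$ through trees on $k$ vertices, with kernel $G$ on the edges. A vertex of degree $d$ carries $\psi^{(d)}(x_s)$ or its derivative in $s$. These are combinations of Wick products of at most $4-d$ fields, because $\cos^2s+\sin^2s=1$. Thus
$$R_k=\sum_jc_{kj}(\theta)F_{kj},$$
where $F_{kj}\in\mathcal D_k$ does not depend on $\theta$, and $c_{kj}$ is smooth on $[0,1/4]$ and does not depend on $n$.

We have $a=\theta/3+O(\theta^3)$ and $b=4\theta/3+O(\theta^3)$. The scheme is a consistent palindromic splitting of the Hamiltonian flow, so its local error is $O(\theta^3)$. Hence $R_k=O(\theta^3)$ for fixed $(n,x,\xi)$. We may therefore subtract from each $c_{kj}$ its Taylor polynomial of degree two without changing $R_k$. This shows that $\theta^{-3}R_k\in\mathcal D_k$.

Let $u(s)=\Psi(x_s)$. Then
$$R_1=u(0)-u(2\theta)+au'(0)+bu'(\theta)+au'(2\theta).$$
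This expression vanishes on constants, and by (2) it vanishes on $e^{\pm ik(s-\theta)}$ for $k=2,4$. Hence $R_1=0$.

The identity $R\circ\mathcal I=-R$ at order $t^2$ now reads $R_2\circ\mathcal I_0=-R_2$, where $\mathcal I_0$ is the orthogonal map obtained at $t=0$. So $R_2$ has mean zero under $\pi_0\otimes\pi_0$. Apply Lemma 4(1). □

## Appendix B: Passing to the target measure

**Lemma 7.** *Every tame function is moderate under $\pi\otimes\pi_0$.*

*Proof.* Let $\nu$ have a bounded density with respect to $\pi\otimes\pi_0$. Represent it as in Lemma 2, with Brownian motion $(W,W')$ and drift $(u,u')$ in $\mathcal X^2$. Put $\mathcal Z=\pi_0(e^{-\Psi})$ and
$$\mathcal J(u)=\mathbb E\Big[\Psi\Big(W_1+\int_0^1u_t\,dt\Big)+\frac12\int_0^1|u_t|^2dt\Big].$$
Then
$$\mathrm{KL}(\nu|\pi\otimes\pi_0)=\mathcal J(u)+\log\mathcal Z+\tfrac12\mathbb E\int_0^1|u_t'|^2dt.$$

Set $X=W_1$ and
$$u_t^0=-\mathbb E[g(X)\mid\mathcal F_t]=-\mathcal C(\lambda:\!W_t^3\!:+\,rW_t).$$
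Let $Y=\int_0^1u_t^0dt$, $Z=X+Y$, $h=\int_0^1(u_t-u_t^0)dt$ and $h'=\int_0^1u'_tdt$. The pair $(Z,W_1')$ is admissible, and $(Z+h,W_1'+h')\sim\nu$. Lemma 2 and the nonnegativity of relative entropy with respect to $\pi$ give
$$\mathcal J(u^0)+\log\mathcal Z\ge0.\tag{9}$$
By adaptedness, $\mathbb E\langle g(X),h\rangle=-\mathbb E\int_0^1\langle u_t^0,u_t-u_t^0\rangle dt$. Therefore
$$\mathcal J(u)-\mathcal J(u^0)=\mathbb E[\Psi(Z+h)-\Psi(Z)-\langle g(X),h\rangle]+\tfrac12\mathbb E\int_0^1|u_t-u_t^0|^2dt .$$
By Lemma 5(1) and Lemma 4(2,4), the first term is at least $-\frac14\mathbb E|h|^2-\mathrm{polylog}$. The second is at least $\frac12\mathbb E|h|^2$. With (9), this yields
$$\mathbb E(|h|^2+|h'|^2)\le4\,\mathrm{KL}(\nu|\pi\otimes\pi_0)+\mathrm{polylog}.\tag{10}$$

Let $\Phi$ be tame and $L\ge\log N$. Suppose that $\{|\Phi|>t\}$ has probability greater than $e^{-L}$, and let $\nu$ be $\pi\otimes\pi_0$ conditioned on this event. Its relative entropy is at most $L$. By (10), Markov's inequality and tameness, $|\Phi(Z+h,W_1'+h')|\le\mathrm{poly}(L)$ with positive probability. The same quantity exceeds $t$ almost surely. Thus $t\le\mathrm{poly}(L)$. □

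## Appendix C: The stationary phase

We first replace $\|\partial f\|_2$ in Lemma 1 by the smaller norm $|Df|$.

**Lemma 8.** *For $L\ge\log N$ and $f\in C^1$ with $|f|\le1$,*
$$\mathrm{Var}_\pi f\le\mathrm{poly}(L)\,\mathbb E_\pi|Df|^2+e^{-L}.$$

*Proof.* We may assume that $v=\mathrm{Var}_\pi f\ge e^{-L}$ and that $\mathbb E_\pi|Df|^2<\infty$. Let $\mathcal L$ be the generator of the form $\mathbb E_\pi\|\partial f\|_2^2$, and let $u=(1-\mathcal L)^{-1}(f-\pi(f))$. Lemma 1 and the spectral theorem give
$$v\le C\,\mathbb E_\pi\int\partial f\,\partial u=C\,\mathbb E_\pi\langle Df,\partial u\rangle,\qquad\mathbb E_\pi(\mathcal Lu)^2\le v,\qquad\mathbb E_\pi\|\partial u\|_2^2\le v.\tag{11}$$

Since $\psi''\ge-CN$, the reverse local Poincaré inequality (Bakry et al., 2014, Theorem 4.7.2) gives $\|\partial e^{t\mathcal L}f\|_2^2\le CN+1/(2t)$ pointwise. Integrating the square root against $e^{-t}dt$ shows that $\|\partial u\|_2^2\le CN$ pointwise.

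By Lemma 7, choose $K=\mathrm{poly}(L)\ge1$ with $\pi(B>K)\le e^{-3L}$. On $\{B\le K\}$, (6) and Young's inequality give
$$\int\psi''(x)w^2\ge-\tfrac12|w|^2-CK^{10}\|w\|_2^2.$$
The integrated Bochner inequality $\mathbb E_\pi(\mathcal Lu)^2\ge\mathbb E_\pi[\,|\partial u|^2+\int\psi''(x)(\partial u)^2]$ then yields
$$\tfrac12\mathbb E_\pi|\partial u|^2\le\mathbb E_\pi(\mathcal Lu)^2+C\,\mathbb E_\pi\big[(K^{10}+N1_{B>K})\|\partial u\|_2^2\big].$$
This inequality holds first on the core $C_c^\infty$, and extends to our $u$ by continuity in the graph norm. Its right side is at most $CK^{10}v+CN^2e^{-3L}\le CK^{10}v$. Apply Cauchy-Schwarz to the first inequality in (11). □

Define the positive operator $\Upsilon(x)$ by $\langle\Upsilon(x)e,e\rangle=\|D^3\Psi(x)[e,\cdot,\cdot]\|_{\rm HS}^2$, and put
$$\Xi(x,\xi)=(\theta^{-3}R)^2+\mathrm{tr}\{D^2\Psi(x)^4\}+\mathrm{tr}\{D^2\Psi(m)^4\}+\mathrm{tr}\{\Upsilon(m)^2\}.$$
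Each trace belongs to $\mathcal D_4$ as a function of its argument. By Lemmas 4 and 6 and the chain rule, $\Xi$ and $|D\Xi|$ are tame.

Fix a smooth $\chi_0$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $K\ge1$ put
$$\chi=\chi_0(\Xi/K),\qquad Q_Kf(x)=\mathbb E_\xi[\chi(x,\xi)f(y)].$$

**Lemma 9.** *Let $\theta\le1/(8K)$. Then $|R|\le1$ on the support of $\chi$. If $f\in C^1$ has bounded gradient and $|f|\le1$, then for every $x$,*
$$|DQ_Kf(x)|^2\le C\theta^{-2}\,\mathbb E_\xi\big[\alpha\{f(y)-f(x)\}^2+|D\chi|^2\big].$$

*Proof.* On $\{\Xi\le2K\}$ we have $|R|\le1$, and the operator $J=2\cos\theta-\beta_2D^2\Psi(m)$ satisfies $\|J^{-1}\|\le1$. From (3),
$$D_\xi y=J\sin\theta,\qquad D_xy=J\{\cos\theta-a\sin\theta\,D^2\Psi(x)\}-I.$$
For a unit vector $e$, define on this set
$$w=(D_\xi y)^{-1}(D_xy)e=\frac{\{\cos\theta-a\sin\theta\,D^2\Psi(x)-J^{-1}\}e}{\sin\theta}.$$
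Then $|w|\le C/\theta$. Also $D_\xi w=-\beta_2J^{-1}D^3\Psi(m)[J^{-1}e,\cdot,\cdot]$, so $\|D_\xi w\|_{\rm HS}\le\beta_2(2K)^{1/4}\le1$.

Let $V=\langle\xi,\chi w\rangle-\mathrm{tr}\,D_\xi(\chi w)$ be the Gaussian divergence of $\chi w$. It has mean zero and vanishes outside $\{\Xi\le2K\}$. By Nualart (2006, Proposition 1.3.1),
$$\mathbb E_\xi V^2\le\mathbb E_\xi\big[|\chi w|^2+\|D_\xi(\chi w)\|_{\rm HS}^2\big]\le C\theta^{-2}(1+\mathbb E_\xi|D\chi|^2).$$
Integration by parts in $\xi$ gives
$$\langle DQ_Kf(x),e\rangle=\mathbb E_\xi[f(y)\langle D_x\chi,e\rangle]+\mathbb E_\xi[\{f(y)-f(x)\}V].$$
Apply Cauchy-Schwarz, using $\alpha\ge\exp(-1)$ on $\{\Xi\le2K\}$. □

**Lemma 10.** *For $L\ge\log N$ there is $K_1=\mathrm{poly}(L)$ such that, if $\theta\le1/K_1$, every measurable $f$ with $|f|\le1$ satisfies*
$$\mathrm{Var}_\pi(P^kf)\le e^{-k\theta^2/K_1}+K_1\theta^{-2}e^{-L}.$$

*Proof.* The Dirichlet form of $P$ is $\mathcal E(f)=\frac14\mathbb E_{\pi\otimes\pi_0}[\alpha\{f(y)-f(x)\}^2]$. By Lemma 7, choose $K=\mathrm{poly}(L)$ such that $\{\Xi>K\}$ has probability at most $e^{-2L}$. Cauchy-Schwarz then gives $\mathbb E|D\chi|^2\le e^{-L}\,\mathrm{polylog}$. Moreover,
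$$\mathbb E_\pi(f-Q_Kf)^2\le C\mathcal E(f)+2e^{-2L}.$$
Applying Lemma 8 to $Q_Kf$, and then Lemma 9, we obtain
$$\mathrm{Var}_\pi f\le K_1\theta^{-2}\{\mathcal E(f)+e^{-L}\}$$
with $8K\le K_1\le\mathrm{poly}(L)$. This extends from smooth to measurable $f$ by approximation in $L^2(\pi)$.

Let $v_k=\mathrm{Var}_\pi(P^kf)$. Positivity of $P$ gives
$$v_k-v_{k+1}\ge\mathcal E(P^kf)\ge\theta^2v_k/K_1-e^{-L}.$$
Iterating proves the claim. □

## Appendix D: The transient phase and proof of Theorem 1

Put $T=\lceil\ell^2\theta^{-2}\rceil$. The quantities $K_2,\dots,K_7$ and $\kappa$ below are at least $1$, are bounded by $\mathrm{poly}(\ell)$, and do not depend on $p$. We use finitely many conditions of the form $\theta\le1/\mathrm{poly}(\ell)$, and these determine $p_0$. The constant $C_0$ is chosen last, so that $\ell$ is large and the powers of $\ell$ that occur are at most $e^{\ell/2}$.

In Steps 1 to 4, $(x_k)$ is the chain without rejections or holding: $x_{k+1}=y(x_k,\xi_k)$, where $x_0,\xi_0,\xi_1,\dots$ are independent with law $\pi_0$. We write $m_k=m(x_k,\xi_k)$.

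**Step 1: an a priori bound.** Let $X_0=x_0$, $Y_0=0$, and
$$X_k^\circ=X_k\cos\theta+\xi_k\sin\theta,\qquad X_{k+1}=X_k\cos2\theta+\xi_k\sin2\theta,$$
$$Y_{k+1}=Y_k\cos2\theta-\beta_1g(X_k)-\beta_2g(X_k^\circ),\qquad Z_k=X_k+Y_k.$$
Each $(Z_k,\xi_k)$ is admissible, since $(\beta_1+\beta_2)/(1-\cos2\theta)$ is bounded.

Tameness and Lemma 4(4) give $K_2$, an absolute $q\ge1$, and an event $\Omega_1$ of probability at least $1-(T+1)e^{-5\ell}$ with the following property. For all $k\le T$ and all $h,h'$, the quantities
$$\begin{gathered}B(x),\ S(x),\ B(m),\ S(m),\ \Xi(x,\xi),\\ |g(x)-g(X_k)|,\ |g(m)-g(X_k^\circ)|,\ \mathbb E_\zeta\big[\Xi(x,\zeta)+|D\Xi(x,\zeta)|^2\big],\end{gathered}\tag{12}$$
evaluated at $(x,\xi)=(Z_k+h,\xi_k+h')$, are at most $K_2(1+|h|+|h'|)^q$.

Work on $\Omega_1$. Let $h_k=x_k-Z_k$ and $V_k=K_2(1+|h_k|)^q$. By (4),
$$h_{k+1}=h_k\cos2\theta-\beta_1\{g(x_k)-g(X_k)\}-\beta_2\{g(m_k)-g(X_k^\circ)\}.$$
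Lemma 5(1) at $Z_k$, together with $|g(Z_k)-g(X_k)|\le K_2$, gives
$$\langle g(x_k)-g(X_k),h_k\rangle\ge-\tfrac14|h_k|^2-CK_2^8 .$$
The increment $m_k-m(Z_k,\xi_k)$ differs from $h_k$ by at most $C\theta^2V_k$. The same argument at $m(Z_k,\xi_k)$ therefore gives
$$\langle g(m_k)-g(X_k^\circ),h_k\rangle\ge-\tfrac14|h_k|^2-CK_2^8-C\theta^2V_k^2.$$
Expanding the square, we get
$$|h_{k+1}|^2\le(1-\theta^2)|h_k|^2+C_1\theta^2K_2^8+C\theta^4V_k^2,$$
with $C_1\ge1$. Set $K_3^2=2C_1K_2^8$. For small $\theta$, the last term is at most $C_1\theta^2K_2^8$ whenever $|h_k|\le K_3$. Since $h_0=0$, induction gives $|h_k|\le K_3$ for all $k\le T$.

**Step 2: a copy started from $\pi$.** Let $\tilde x_0\sim\pi$ be independent of the variables above, and let $\tilde x_{k+1}=y(\tilde x_k,\xi_k)$. Since $\mathcal I$ preserves volume,
$$(\pi\otimes\pi_0)(|R|\le t,\ y\in A)\le e^t\pi(A).\tag{13}$$
By induction, for $k\le T$,
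$$\mathbb P\big(|R(\tilde x_j,\xi_j)|\le1/T\text{ for all }j<k,\ \tilde x_k\in A\big)\le e\,\pi(A).\tag{14}$$
By Lemma 7, choose $K_4\ge K_2(1+K_3)^q$ such that, under $\pi\otimes\pi_0$, the first five quantities in (12) are at most $K_4$ except with probability $e^{-5\ell}$. Let $\Omega_2$ be the event that these bounds hold at $(\tilde x_k,\xi_k)$ for all $k\le T$.

For small $\theta$ we have $\theta^3\sqrt{K_4}\le1/T$. Applying (14) at the first failure gives $\mathbb P(\Omega_2^c)\le e(T+1)e^{-5\ell}$. Thus $\Omega=\Omega_1\cap\Omega_2$ has probability at least $1-e^{-3\ell}$. Define
$$\mathcal X_0=\{x_0:\mathbb P(\Omega^c\mid x_0)\le e^{-2\ell}\}.$$
By Markov's inequality, $\pi_0(\mathcal X_0)\ge1-e^{-\ell}\ge1-\varepsilon$.

**Step 3: coupling.** With $K_5$ and $\kappa$ to be chosen, set $x_0'=\tilde x_0$ and
$$x'_{k+1}=y(x'_k,\xi_k+\eta_k),\qquad d_k=x_k'-x_k,\qquad\eta_k=-\kappa\theta\,d_k1\{|d_k|\le K_5\}.$$
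Write $m_k'=m(x_k',\xi_k+\eta_k)$. We claim that on $\Omega$,
$$|d_{k+1}|^2\le(1-\theta^2)|d_k|^2,\qquad k<T.\tag{15}$$

Suppose first that $|d_j|>K_5$ for all $j\le k$. Then $x_k'=\tilde x_k$ and $\eta_k=0$, so $B$ and $S$ are at most $K_4$ at each of $x_k,x_k',m_k,m_k'$. By Lemma 5(2), $m_k'-m_k$ differs from $d_k$ by at most $C\theta^2K_4^2|d_k|$, and both gradient differences are at most $CK_4^2|d_k|$. Lemma 5(1) and (4) give
$$|d_{k+1}|^2\le\big(1-\tfrac94\theta^2+C\theta^4K_4^4\big)|d_k|^2+C_2\theta^2K_4^8,$$
with $C_2\ge1$. Taking $K_5^2=C_2K_4^8$ proves (15) in this case.

Suppose next that $|d_k|\le K_5$. If $\kappa\theta K_5\le1$, the quantities (12) for both chains are at most $K_6=K_2(2+K_3+K_5)^q$. For small $\theta$, Lemma 5(2) gives $|m_k'-m_k|\le2|d_k|$, and then
$$\big|d_{k+1}-(\cos2\theta-\kappa\theta\sin2\theta)d_k\big|\le C_3\theta^2K_6^2|d_k|,$$
with $C_3\ge1$. Choose $\kappa=C_3K_6^2$. Then $|d_{k+1}|\le|d_k|\cos2\theta$, so the chains remain in this second case. This proves (15).

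By (8), $|d_0|\le C\sqrt NK_4\le e^\ell$. Hence, on $\Omega$,
$$|d_T|\le e^{-\ell^2/4},\qquad|R(x_k',\xi_k+\eta_k)|\le\theta^3\sqrt{K_6}\le1/T\quad(k<T).\tag{16}$$

**Step 4: change of measure.** Fix $x_0\in\mathcal X_0$ and condition on it from now on. The shifts are predictable, and
$$\sum_{k<T}|\eta_k|^2\le2\ell^2\kappa^2K_5^2=:K_7.$$
This bound does not involve $\theta$, which is what will allow us to apply Lemma 10.

Let $\Gamma=\exp\sum_{k<T}(-\langle\eta_k,\xi_k\rangle-\frac12|\eta_k|^2)$. Then $\mathbb E\Gamma^{-1}\le e^{K_7}$. Under $\Gamma\,d\mathbb P$, the vector $(x_0',(\xi_k+\eta_k)_{k<T})$ has law $\pi\otimes\pi_0^{\otimes T}$. For $0\le\varphi\le1$, Cauchy-Schwarz, (14) and (16) give
$$\mathbb E[\varphi(x_T')1_\Omega]\le e^{K_7/2}\{e\,\pi(\varphi)\}^{1/2}.$$

Take $\varphi=Q_{K_6}f$, where $0\le f\le1$ is smooth with bounded gradient. By (13), $\pi(\varphi)\le e\,\pi(f)$. On $\Omega$ we have $\chi(x_T,\xi_T)=1$. Also on $\Omega$, Lemma 9 and (12) give $|D\varphi|\le C\theta^{-1}\sqrt{K_6}$ on the segment from $x_T$ to $x_T'$. Therefore
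$$\mathbb Ef(x_{T+1})\le\mathbb E[\varphi(x'_T)1_\Omega]+2\mathbb P(\Omega^c)+C\theta^{-1}\sqrt{K_6}\,e^{-\ell^2/4}.$$
By approximation, every Borel set $A$ satisfies
$$\mathbb P(x_{T+1}\in A)\le3e^{-2\ell}+e^{1+K_7/2}\pi(A)^{1/2}.\tag{17}$$

**Step 5: restoring rejections.** Let $\bar\alpha(x)=\mathbb E_\xi\alpha(x,\xi)$ and $\mathcal A=\{\bar\alpha\ge1-1/(2T+2)\}$. Since $1-\bar\alpha\le\theta^3(\mathbb E_\xi\Xi)^{1/2}$, Step 1 shows that $x_0,\dots,x_T\in\mathcal A$ on $\Omega$.

Let $\hat x_0=x_0,\hat x_1,\dots$ be the successive accepted states of the chain $P$. On $\mathcal A$, their transition kernel is at most $\{1-1/(2T+2)\}^{-1}$ times that of $(x_k)$. Over $T+1$ steps these factors multiply to at most $2$.

Let $\hat\Omega=\{\hat x_0,\dots,\hat x_T\in\mathcal A\}$. Summing over the first exit from $\mathcal A$ gives the first of the bounds
$$\mathbb P(\hat\Omega^c)\le2e^{-2\ell},\qquad\mathbb P(\hat\Omega,\ \hat x_{T+1}\in A)\le2\,\mathbb P(x_{T+1}\in A),\tag{18}$$
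and the second follows directly. Let $\tau$ be the time of acceptance number $T+1$. From $\mathcal A$, each iteration accepts with probability at least $1/4$. Chernoff's bound gives
$$\mathbb P(\hat\Omega,\ \tau>8(T+1))\le e^{-(T+1)/4}\le e^{-2\ell}.\tag{19}$$

**Step 6: conclusion.** Let $k_*=\lceil\ell^{3p}\rceil$, so that $8(T+1)\le k_*/2$. For a Borel set $A_0$, let $f=1_{A_0}-\pi(A_0)$ and
$$A=\{x:|P^jf(x)|>e^{-2\ell}\text{ for some }j\in[k_*/2,k_*]\}.$$
Apply Lemma 10 with $L=K_7+9\ell$. Its constant $K_1$ is at most $\mathrm{poly}(\ell)$ and does not depend on $p$. We may thus assume that $\theta\le1/K_1$ and $k_*\theta^2/(2K_1)\ge L$. Chebyshev's inequality gives
$$\pi(A)\le2k_*K_1\theta^{-2}e^{4\ell-L}\le e^{-K_7-4\ell}.$$
By (17) to (19), with probability at least $1-Ce^{-2\ell}$ we have $\tau\le k_*/2$ and $\hat x_{T+1}\notin A$. The strong Markov property at $\tau$ yields
$$|P^{k_*}f(x_0)|\le Ce^{-2\ell}\le\varepsilon.$$
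The set $\mathcal X_0$ does not depend on $A_0$, and the total variation distance to $\pi$ is non-increasing in time. Theorem 1 follows. □

## Appendix E: Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Let
$$\sigma^2=\pi_0(\Psi^2)=\tfrac32\lambda^2\int G^4+\tfrac12r^2\int G^2.$$
Since $c_n^4/N\le\int G^4\le c_n\|G\|_3^3$, we have $n/C\le\sigma^2\le n\,\mathrm{polylog}$.

In the notation of Appendix B, Itô's formula gives $\Psi(X)=-\int_0^1\langle u_t^0,dW_t\rangle$. Hence $\mathbb E\int_0^1|u_t^0|^2dt=\sigma^2$ and $\mathbb E\langle g(X),Y\rangle=-\sigma^2$. The remainder $\Psi(Z)-\Psi(X)-\langle g(X),Y\rangle$ is a mixture of diagrams of order at least $3$. So (9) gives $\log\mathcal Z\ge\sigma^2/2-\mathrm{polylog}$.

Take $A_N=\{|\Psi|\le\sigma^2/4\}$. Then $\pi_0(A_N^c)\le16/\sigma^2$ and $\pi(A_N)\le e^{\sigma^2/4}/\mathcal Z$. □

**Proof of Proposition 2.** We work under $\pi\otimes\pi_0$. The function $|g|^2$ lies in $\mathcal D_2$, and its Gaussian mean is at most $4\sigma^2$. So $|g|/\sqrt n$ is tame.

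*The sampler of Theorem 1.* By Lemmas 4, 6 and 7, except with probability $1/4$ we have $|R|\le1$ and $\beta_1|g(x)|+\beta_2|g(m)|\le\theta\sqrt N/2$. A Gaussian measure gives its largest mass to the centred ball of a given radius. By Chebyshev's inequality, it follows that $|(\cos2\theta-1)x+\xi\sin2\theta|\ge\theta\sqrt N$ with probability at least $3/4$. Now (4) gives $\mathrm{ESJD}\ge\theta^2/C$.

*The proposals (5).* By (6), (8) and Lemma 7, both $\|y\|_6/\sqrt n$ and $|y-x|^2/(N\delta)$ are moderate. Writing $\alpha$ for the acceptance probability of this sampler, we get
$$\mathrm{ESJD}\le\delta\,(\mathbb E\alpha+N^{-1})\,\mathrm{polylog}.\tag{20}$$
We may therefore assume that $\delta\ge n^{-1/12}$ and that $n$ is large.

Put $\rho=1-\delta\gamma_0$ and $\beta=2\gamma\rho-1$. For fixed $x$, the log-acceptance ratio is
$$F(y)=-\Psi(y)-\frac\gamma2\langle g(y),x-\rho y\rangle-\frac{\gamma^2\delta}4|g(y)|^2+(\text{a quadratic polynomial in }y).$$
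The field $t(z)=N\,\partial^3F/\partial y(z)^3$ equals
$$t=6\lambda\Big(\beta y-\frac\gamma2x\Big)-\frac{\gamma^2\delta}4\Big(12\lambda g(y)+\frac{6c_n}N\psi''(y)\psi'''(y)\Big).$$

Let $\Lambda=n^{-2}(1-\Delta)$. It satisfies $\|\Lambda f\|_2\le13\|f\|_2$, $\|\Lambda f\|_2\le C|f|/n$ and $\Lambda g(y)=n^{-2}\psi'(y)$. Therefore
$$\Lambda t=6\lambda\Lambda\big\{\beta\sqrt{2\delta}\,\xi+(\beta\rho-\gamma/2)x\big\}+w,$$
where $\sqrt n\|w\|_2$ is moderate. By compactness, $|\beta|+|\beta\rho-\gamma/2|$ is bounded below, since $\beta=0$ forces $\gamma\ne0$.

Use Appendix B with $\nu=\pi\otimes\pi_0$ to write $x=X+Y+h$, with $\mathbb E|Y+h|^2\le n\,\mathrm{polylog}$. The variable $\|\Lambda X\|_2^2$ has mean of order $n$ and variance $O(1/n)$. Thus, for $x$ outside a set of probability $n^{-1}\mathrm{polylog}$, we have $\|\Lambda x\|_2^2\ge n/C$ and $\mathbb E_\xi\|w\|_2^2\le1$. For these $x$,
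$$\mathbb E_\xi\|t\|_2^2\ge\delta n/C.$$

The bound $|f|^2\le(13/n)\sum_zf(z)^2$ implies $\|D^3F\|_{\rm HS}^2\ge13^{-3}\|t\|_2^2$. Since $F$ has degree at most $6$, its Hermite expansion in $\xi$ gives
$$120\,\mathrm{Var}_\xi F\ge(2\delta)^3\,\mathbb E_\xi\|D^3F\|_{\rm HS}^2\ge\delta^4n/C.$$

By Carbery and Wright (2001), a Gaussian polynomial of degree at most $6$ satisfies $\mathbb P(|F|\le s)\le C\{s/(\mathbb EF^2)^{1/2}\}^{1/6}$. We apply this conditionally on $x$. In stationarity $\mathbb Ee^F=1$, so $\mathbb P(F>\log N)\le1/N$. It follows that
$$\mathbb E\alpha\le\mathbb P(|F|\le\log N)+2/N\le\delta^{-1/3}n^{-1/12}\,\mathrm{polylog}.$$
Substituting in (20) and using $n=N^{1/3}$ completes the proof. □
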